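\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,array}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for Distributed Sylvester Equation Solvers Based on Principal Submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Zeng and Hong introduced three continuous-time algorithms by which a network computes a least squares, an exact, or a regularized solution of $AX+XB=C$. We give a short proof of their convergence theorems that uses neither an invariance principle nor semi-stability theory. The proof rests on one observation: no principal block submatrix of the matrix of the least squares algorithm has a nonzero eigenvalue on the imaginary axis. The full matrix settles the least squares case, a submatrix with five block rows settles the exact case, and one with three block rows settles the nonsmooth case.
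\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} the data of an equation are spread over a network, one would like the agents to find a solution by talking only to their neighbors. Continuous-time algorithms of this kind are available for $Ax=b$ \cite{shi,liu} and for $AXB=F$ \cite{zeng}, and the monograph \cite{wangshi} surveys the subject.

For the Sylvester equation $AX+XB=C$, Deng, Zeng and Hong \cite{deng} considered agents that each hold some rows of $A$ and some columns of $B$ and $C$. Their main theorem says that a saddle-point flow with seven groups of variables converges exponentially to a least squares solution, for all data and all connected undirected graphs. Two companion theorems treat a reduced flow for solvable equations and a nonsmooth flow for regularized problems. The proofs determine the largest invariant set on which a Lyapunov function is constant, and then apply a semi-stability theorem from \cite{hui}. This is done once for differential equations and again for differential inclusions. Later work includes a Lyapunov construction giving an explicit rate for a primal-dual Sylvester solver \cite{cheng}, and other flows based on vectorization \cite{dhas}. We know of no second proof of the three theorems of \cite{deng}.

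Testing the eigenvectors of a matrix against its symmetric part is a classical way to study a linear dissipative system \cite{bernstein,aam}. Spectral arguments have been applied to solvers for $Ax=b$ in \cite{liu,wang,huang}, and to augmented primal-dual flows in \cite[Lemma~1]{li}. The last result asks for a positive definite primal block and constraints of full row rank. The flow of \cite{deng} has neither property, and its regularized version is not linear.

The purpose of this paper is to show that a single eigenvector test nevertheless handles all three flows. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{deng} under its original hypotheses by elementary linear algebra. Stability, convergence and the exponential rate are obtained together, and the limit is identified as the equilibrium nearest to the initial state.
\item We observe that the test survives the deletion of any groups of variables. The exact solution case then needs no separate analysis.
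\item In the regularization case, we show that the part of the velocity not controlled by the Lyapunov function is the output of a stable linear system with square integrable input. This replaces the nonsmooth invariance argument. We also make two necessary corrections to the statement of that theorem.
\end{itemize}
The algorithms, the dissipation form \eqref{eq:d} and the Lyapunov function \eqref{eq:V} are due to \cite{deng}. The order in which our test eliminates variables parallels the invariant set computation there.

Sections \ref{sec:pre} and \ref{sec:form} fix the notation and the problem. Section \ref{sec:ls} treats the two linear flows and Section \ref{sec:reg} the nonsmooth one. Section \ref{sec:disc} compares the proofs and gives two examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Matrices and tuples of matrices carry the Frobenius inner product and norm, extended in the Hermitian way to complex entries. For a linear map, $\|\cdot\|$ is the operator norm and the superscript $T$ denotes the adjoint. Square integrability always refers to $[0,\infty)$.

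A solution of $\dot p\in\mathcal F(p)$ is a locally absolutely continuous function satisfying the inclusion almost everywhere. An equilibrium is a point with $0\in\mathcal F(p)$.

\begin{definition}[see \cite{hui}]
A system is globally semi-stable if each of its solutions converges to a Lyapunov stable equilibrium.
\end{definition}

The rest of this section is needed only in Section \ref{sec:reg}. If $\mathcal F$ is upper semicontinuous with nonempty compact convex values, then a solution starts from every point, and every bounded maximal solution is defined on $[0,\infty)$ \cite[\S7]{filippov}. A finite convex function $G$ on a Euclidean space is locally Lipschitz, and its subdifferential $\partial G$ is monotone and upper semicontinuous, with closed graph and nonempty compact convex values \cite[\S\S10, 23, 24]{rockafellar}. We also use a standard chain rule, cf.\ \cite[Lemma~3.3]{brezis}.

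\begin{lemma}\label{lem:chain}
Let $G$ be finite and convex, and let $x(t)$ be locally absolutely continuous. Then $G(x(t))$ is locally absolutely continuous and, for almost every $t$, its derivative equals $\ip{h}{\dot x(t)}$ for all $h\in\partial G(x(t))$.
\end{lemma}
\begin{IEEEproof}
The first claim holds because $G$ is locally Lipschitz. For the second, the function $\tau\mapsto G(x(\tau))-\ip{h}{x(\tau)}$ has a minimum at $\tau=t$, so its derivative there is zero whenever $x$ and $G\circ x$ are differentiable at $t$.
\end{IEEEproof}

\section{Problem Formulation}\label{sec:form}
Let $A\in\R^{m\times m}$, $B\in\R^{r\times r}$ and $C\in\R^{m\times r}$ be arbitrary. For $X\in\R^{m\times r}$ put
\[
E(X)=AX+XB-C,\qquad f(X)=\tfrac12\|E(X)\|^2,
\]
so that $\nabla f(X)=A^TE(X)+E(X)B^T$. There are two tasks.

\noindent(I) Find a least squares solution, that is, a minimizer of $f$. One always exists, and the minimizers are the zeros of $\nabla f$.

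\noindent(II) Minimize the sum of $f$ and a positive multiple of a convex function $g:\R^{m\times r}\to\R$.

Agent $i\in\{1,\dots,n\}$ holds the $i$th row block $A_i\in\R^{m_i\times m}$ of $A$ and the $i$th column blocks $B_i\in\R^{r\times r_i}$, $C_i\in\R^{m\times r_i}$ of $B$, $C$. The agents communicate over a graph with weights $a_{ij}$, which are positive on edges and zero elsewhere.

\begin{assumption}\label{ass:graph}
The weights are symmetric and the graph is connected.
\end{assumption}

The variables of agent $i$ are $X_i,W_i,\Lambda_i,\Theta_i\in\R^{m\times r}$, $Y_i,\Upsilon_i\in\R^{m_i\times r}$ and $Z_i\in\R^{m\times r_i}$. Lowercase letters denote $n$-tuples, as in $x=(X_i)_i$ and $c=(C_i)_i$. The state of the network thus has seven blocks,
\[
p=(x,y,z,w,\lambda,\upsilon,\theta).
\]
The Laplacian is $(Lx)_i=\sum_ja_{ij}(X_i-X_j)$. Under Assumption \ref{ass:graph} it is symmetric and positive semidefinite, with
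\begin{equation}\label{eq:L}
\ker L=\{x:X_1=\dots=X_n\},\qquad \operatorname{Im}L=\{x:\textstyle\sum_iX_i=0\}.
\end{equation}

Let $R_i\in\R^{m\times m_i}$ be the $i$th column block of $I_m$, and $S_i\in\R^{r_i\times r}$ the $i$th row block of $I_r$. Then $R_iY_i$ and $Z_iS_i$ are the zero-padded matrices written $[Y_i]_{\mathcal R}$ and $[Z_i]_{\mathcal C}$ in \cite{deng}. We have $A=\sum_iR_iA_i$ and $B=\sum_iB_iS_i$, and likewise we set $Y=\sum_iR_iY_i$ and $Z=\sum_iZ_iS_i$. Finally, define
\[
\cA x=(A_iX_i)_i,\quad \cB x=(X_iB_i)_i,\quad \cR y=(R_iY_i)_i,\quad \cS z=(Z_iS_i)_i .
\]

\section{The Least Squares and Exact Solution Cases}\label{sec:ls}
\subsection{Least Squares Solution Case}
Algorithm 1 of \cite{deng}, started from an arbitrary state, is
\begin{equation}\label{eq:alg1}
\left\{
\begin{aligned}
\dot X_i&=-(X_iB_i+Z_i-C_i)B_i^T-A_i^T(A_iX_i-Y_i+\Upsilon_i)-(Lx+L\lambda)_i,\\
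\dot Y_i&=A_iX_i-Y_i+\Upsilon_i-R_i^T\Theta_i,\\
\dot Z_i&=-(X_iB_i+Z_i-C_i)+\Theta_iS_i^T,\\
\dot W_i&=(L\theta)_i,\qquad \dot\Lambda_i=(Lx)_i,\qquad \dot\Upsilon_i=A_iX_i-Y_i,\\
\dot\Theta_i&=R_iY_i-Z_iS_i-(Lw+L\theta)_i .
\end{aligned}\right.
\end{equation}
With $H=\cA^T\cA+\cB^T\cB+L$ and $b=(\cB^Tc,0,c,0,0,0,0)$, this is $\dot p=b-Mp$, where
\[
M=\left[\begin{array}{cccc|ccc}
H&-\cA^T&\cB^T&0&L&\cA^T&0\\
-\cA&I&0&0&0&-I&\cR^T\\
\cB&0&I&0&0&0&-\cS^T\\
0&0&0&0&0&0&-L\\ \hline
-L&0&0&0&0&0&0\\
-\cA&I&0&0&0&0&0\\
0&-\cR&\cS&L&0&0&L
\end{array}\right].
\]
We label the block rows and columns by $x,y,z,w,\lambda,\upsilon,\theta$. The lower left corner is minus the adjoint of the upper right corner. Hence, for real or complex $p$,
\begin{equation}\label{eq:d}
d(p):=\operatorname{Re}\ip{p}{Mp}=\|\cA x-y\|^2+\|\cB x+z\|^2+\ip{x}{Lx}+\ip{\theta}{L\theta}\ge0 .
\end{equation}

For a tuple $h=(h_i)_i$ of $m\times r$ matrices, write $\hat h=(h,0,\dots,0)$. The next lemma with $h=0$ describes the equilibria of \eqref{eq:alg1}. General $h$ is used in Section \ref{sec:reg}.

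\begin{lemma}\label{lem:eq}
Let Assumption \ref{ass:graph} hold. A tuple $x$ is the first block of a solution $p$ of $b-Mp=\hat h$ if and only if all $X_i$ equal one matrix $X$ and $\nabla f(X)+\sum_ih_i=0$. If moreover $E(X)=0$ and $h=0$, one can take $\lambda=0$ and $\upsilon=0$.
\end{lemma}
\begin{IEEEproof}
Rows $w,\lambda,\upsilon$ say that the $\Theta_i$ have a common value $\Theta$, the $X_i$ have a common value $X$, and $Y=AX$. By \eqref{eq:L}, row $\theta$ can then be solved for $w$ exactly when $Z=Y$. Rows $z$ and $y$ now say $\Theta=E(X)$ and $\Upsilon_i=R_i^TE(X)$. The remaining row is
\[
-(L\lambda)_i=E(X)S_i^TB_i^T+A_i^TR_i^TE(X)+h_i .
\]
By \eqref{eq:L}, it can be solved for $\lambda$ exactly when the sum of the right-hand sides, which is $\nabla f(X)+\sum_ih_i$, vanishes. The last claim is read off from these formulas.
\end{IEEEproof}

The main theorem is \cite[Theorem~1]{deng}, to which we add a description of the limit.

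\begin{theorem}\label{thm:ls}
Let Assumption \ref{ass:graph} hold. Then \eqref{eq:alg1} has the following properties.
\begin{enumerate}
\item[(i)] All equilibria are Lyapunov stable and all solutions are bounded.
\item[(ii)] The system is globally semi-stable. There are $\kappa,\gamma>0$ such that every solution satisfies
\[
\|p(t)-p_\infty\|\le\kappa e^{-\gamma t}\|p(0)-p_\infty\|\qquad(t\ge0),
\]
where $p_\infty$ is the equilibrium nearest to $p(0)$.
\item[(iii)] All $X_i(t)$ converge to the same least squares solution of $AX+XB=C$.
\end{enumerate}
\end{theorem}

\subsection{Exact Solution Case}
For a nonempty set $J$ of block labels, let $M_J$ be the principal submatrix of $M$ with rows and columns in $J$, and let $p_J$ be the part of $p$ indexed by $J$. \emph{We identify a vector indexed by $J$ with its extension by zero blocks.} For such a vector $p$ we have $M_Jp=(Mp)_J$ and $\operatorname{Re}\ip{p}{M_Jp}=d(p)$.

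\begin{assumption}\label{ass:exact}
There is a matrix $X$ with $E(X)=0$.
\end{assumption}

Algorithm 2 of \cite{deng} is \eqref{eq:alg1} with $\Lambda_i,\Upsilon_i$ and their equations deleted:
\begin{equation}\label{eq:alg2}
\dot p=b_J-M_Jp,\qquad J=\{x,y,z,w,\theta\}.
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~2]{deng}}]\label{thm:exact}
Let Assumptions \ref{ass:graph} and \ref{ass:exact} hold. Then \eqref{eq:alg2} has properties (i) and (ii) of Theorem \ref{thm:ls}, and all $X_i(t)$ converge to the same exact solution of $AX+XB=C$.
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:ls} and \ref{thm:exact}}
All three convergence theorems rest on the following lemma.

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass:graph} hold. For every $J$ there are $\kappa,\gamma>0$ such that
\[
\|e^{-tM_J}\|\le1,\qquad \|e^{-tM_J}-\Pi\|\le\kappa e^{-\gamma t}\qquad(t\ge0),
\]
where $\Pi$ is the orthogonal projection onto $\ker M_J$.
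\end{lemma}
\begin{IEEEproof}
Along $\dot p=-M_Jp$ we have $\frac{d}{dt}\|p\|^2=-2d(p)\le0$, which gives the first bound.

Suppose that $M_Jp=sp$ with $s\ne0$ and $\operatorname{Re}s\le0$. Then $d(p)=\|p\|^2\operatorname{Re}s\le0$, so \eqref{eq:d} gives $y=\cA x$, $z=-\cB x$ and $Lx=L\theta=0$. Therefore
\begin{equation}\label{eq:tri}
(Mp)_{\{w,\lambda,\upsilon\}}=0,\qquad (Mp)_x=L\lambda+\cA^T\upsilon,\qquad (Mp)_\theta=Lw-(\cR\cA+\cS\cB)x .
\end{equation}
A block of $p$ vanishes whenever the same block of $Mp$ does: inside $J$ because $s\neq0$, and outside $J$ by convention. Reading \eqref{eq:tri} from left to right, we find that $w,\lambda,\upsilon$ vanish, then $x$ (and with it $y,z$), and then $\theta$. So $p=0$.

Thus every nonzero eigenvalue of $M_J$ has positive real part. By the Jordan form, $e^{-tM_J}$ is a polynomial in $t$ plus $O(e^{-\gamma t})$ for some $\gamma>0$. The polynomial is bounded, hence equal to a constant $\Pi$. As the limit of $e^{-tM_J}$, the map $\Pi$ fixes $\ker M_J$ pointwise, has norm at most $1$, and satisfies $e^{-\tau M_J}\Pi=\Pi$ for all $\tau$, whence $M_J\Pi=0$. It is therefore the orthogonal projection onto $\ker M_J$.
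\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ls}]
Since $f$ has a minimizer, Lemma \ref{lem:eq} provides an equilibrium. For any equilibrium $p^*$,
\[
p(t)-p^*=e^{-tM}(p(0)-p^*).
\]
Apply Lemma \ref{lem:key} with all seven labels. The first bound gives (i). The second shows that $p(t)$ tends to $p_\infty=p^*+\Pi(p(0)-p^*)$, the point of the equilibrium set $p^*+\ker M$ nearest to $p(0)$. Choosing $p^*=p_\infty$ gives the estimate in (ii). Lemma \ref{lem:eq}, applied to $p_\infty$, gives (iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:eq}, system \eqref{eq:alg1} has an equilibrium $p^*$ with $\lambda^*=0$ and $\upsilon^*=0$. It is also an equilibrium of \eqref{eq:alg2}, so the preceding proof with $M_J$ in place of $M$ gives (i) and (ii). The vector $q=p_\infty-p^*$ lies in $\ker M_J$, so $d(q)=0$. By \eqref{eq:d}, the two deleted blocks of $Mq$ vanish as well. Hence $Mp_\infty=b$, and by Lemma \ref{lem:eq} the $X_i(t)$ tend to a common minimizer of $f$. The minimum of $f$ is zero by Assumption \ref{ass:exact}.
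\end{IEEEproof}

\section{Regularization Case}\label{sec:reg}
Let $\alpha>0$ and $G(x)=\alpha\sum_ig(X_i)$. Algorithm 3 of \cite{deng} adds a subgradient and a feedback of $\dot x$ to \eqref{eq:alg1}:
\begin{equation}\label{eq:alg3}
\dot p=b-Mp-\hat h+F\dot x,\qquad h\in\partial G(x),
\end{equation}
where $F\xi=(0,-\cA\xi,\cB\xi,0,L\xi,\cA\xi,0)$. The first row contains no feedback. Substituting it into the other rows gives an explicit inclusion whose right-hand side is affine in $(p,h)$, so the existence result of Section \ref{sec:pre} applies. The feedback is tied to the first row of $M$ by
\begin{equation}\label{eq:F}
(Mp)_x=Hx+F^Tp .
\end{equation}

A point $p$ is an equilibrium exactly when $b-Mp=\hat h$ for some $h\in\partial G(x)$. The sum of $n$ copies of the convex set $\partial g(X)$ is $n\,\partial g(X)$. Thus, by Lemma \ref{lem:eq}, the first blocks of the equilibria are the tuples $(X,\dots,X)$ with $0\in\nabla f(X)+n\alpha\,\partial g(X)$, that is, with $X$ a solution of
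\begin{equation}\label{eq:reg}
\min_X\ f(X)+n\alpha\,g(X).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~3]{deng}}]\label{thm:reg}
Let Assumption \ref{ass:graph} hold, and suppose that \eqref{eq:reg} has a solution. Then \eqref{eq:alg3} has the following properties.
\begin{enumerate}
\item[(i)] All equilibria are Lyapunov stable and all solutions are bounded.
\item[(ii)] The system is globally semi-stable, and $\dot p$ is square integrable along every solution.
\item[(iii)] All $X_i(t)$ converge to the same solution of \eqref{eq:reg}.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:fix}
This differs from the statement in \cite{deng} in two ways. First, solvability is not listed as a hypothesis there, although the proof starts from an equilibrium. Second, the limit is said there to minimize $f+\alpha g$, whereas the distributed problem analyzed in that proof is equivalent to \eqref{eq:reg}. Section \ref{sec:disc} shows that both changes are necessary. To minimize $f+\alpha g$, one runs \eqref{eq:alg3} with $\alpha/n$ in place of $\alpha$.
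\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:reg}]
(i) Equilibria exist by hypothesis. Let $p^*$ be any of them, with subgradient $h^*$, and put $q=p-p^*$, $\xi=x-x^*$. The Lyapunov function of \cite{deng} is
\begin{equation}\label{eq:V}
V(p)=\tfrac12\|q\|^2+\tfrac12\ip{\xi}{H\xi}+G(x)-G(x^*)-\ip{h^*}{\xi}.
\end{equation}
It is continuous, vanishes at $p^*$, and is at least $\frac12\|q\|^2$. Along a solution, $\dot q=-Mq-(\hat h-\hat h^*)+F\dot x$. By \eqref{eq:F}, the first row of this equation is $-\dot x=F^Tq+H\xi+h-h^*$. With Lemma \ref{lem:chain} and the monotonicity of $\partial G$, we obtain almost everywhere
\begin{equation}\label{eq:Vdot}
\begin{aligned}
\dot V&=-d(q)-\ip{h-h^*}{\xi}+\ip{F^Tq+H\xi+h-h^*}{\dot x}\\
&\le-d(q)-\|\dot x\|^2 .
\end{aligned}
\end{equation}
This proves (i), and shows that solutions extend to $[0,\infty)$.

(ii) We have $Lx^*=L\theta^*=0$ and $\cA x^*=y^*$. Integrating \eqref{eq:Vdot} and using $\|Lx\|^2\le\|L\|\ip{x}{Lx}$, we see that $\dot x$, $Lx$, $L\theta$ and $\cA x-y$ are square integrable. Hence so are
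\[
\dot w=L\theta,\qquad \dot\lambda=Lx+L\dot x,\qquad \dot\upsilon=\cA x-y+\cA\dot x .
\]

The remaining labels are $J=\{y,z,\theta\}$, and $M_J$ is invertible. Indeed, a vector in its kernel has $x=0$ and $d=0$, so $y$ and $z$ vanish and the $\Theta_i$ have a common value $\Theta$. Row $z$ then gives $\Theta S_i^T=0$ for every $i$, so $\Theta=0$. Lemma \ref{lem:key} therefore gives $\|e^{-tM_J}\|\le\kappa e^{-\gamma t}$.

Set $u=(b-Mp)_J$ and $\rho=\dot p-u$. The blocks of $\rho$ are $\dot x,\dot w,\dot\lambda,\dot\upsilon$ outside $J$ and those of $F\dot x$ inside $J$, so $\rho$ is square integrable. The function $u$ is locally absolutely continuous, and
\begin{equation}\label{eq:filter}
\dot u=-(M\dot p)_J=-M_Ju-(M\rho)_J .
\end{equation}
Consequently
\[
\|u(t)\|\le\kappa e^{-\gamma t}\|u(0)\|+\kappa\|M\|\int_0^te^{-\gamma(t-\tau)}\|\rho(\tau)\|\,d\tau .
\]
The convolution of an integrable function with a square integrable one is square integrable. So $u$, and with it $\dot p=u+\rho$, is square integrable.

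We finish with the usual Fej\'er--Opial argument \cite{opial}; see \cite{saoud} for its use with another nonsmooth primal-dual flow. Since $\dot p$ is square integrable and $p$ is bounded, there are times $t_k\to\infty$ at which \eqref{eq:alg3} holds, such that $\dot p(t_k)\to0$ and $p(t_k)$ converges to some $p_\infty$. Then $\hat h(t_k)\to b-Mp_\infty$. The graph of $\partial G$ is closed, so $p_\infty$ is an equilibrium. Take $p^*=p_\infty$ in \eqref{eq:V}. The function $V(p(t))$ is nonincreasing and tends to zero along $t_k$. Hence it tends to zero, and $p(t)\to p_\infty$.

(iii) This is the description of the equilibria given before \eqref{eq:reg}, applied to $p_\infty$.
\end{IEEEproof}

\section{Discussions and Examples}\label{sec:disc}
Table \ref{tab} shows how Lemma \ref{lem:key} is used in each case and which tools it replaces. The lemma reaches the nonsmooth case because the subgradient enters only row $x$, and that row is deleted before we differentiate in \eqref{eq:filter}.

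\begin{table}[htb]
\centering
\caption{The three uses of Lemma \ref{lem:key}}\label{tab}
\begin{tabular}{|l|c|p{0.52\linewidth}|}
\hline
Case & $J$ & Steps of \cite{deng} that are no longer needed\\ \hline
Least squares & all labels & LaSalle's principle, the semi-stability theorem, and the separate passage from convergence to an exponential rate\\ \hline
Exact solution & $x,y,z,w,\theta$ & A repetition of the same analysis (omitted there)\\ \hline
Regularization & $y,z,\theta$ & Set-valued Lie derivatives, the nonsmooth invariance principle, the largest weakly invariant set, and the nonsmooth semi-stability theorem\\ \hline
\end{tabular}
\end{table}

The following examples justify Remark \ref{rem:fix}. In both, $n=m=r=2$ and $m_i=r_i=1$.

\begin{example}
Let $A=C=I$, $B=0$ and $g(X)=\frac12\|X\|^2$. By Theorem \ref{thm:reg}, every $X_i(t)$ tends to $I/(1+2\alpha)$. The minimizer of $f+\alpha g$ is $I/(1+\alpha)$. So the factor $n$ in \eqref{eq:reg} cannot be dropped.
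\end{example}

\begin{example}
Let $A=B=0$ and $g(X)=\operatorname{tr}X$, so that \eqref{eq:reg} has no solution. Summing the first row of \eqref{eq:alg3} over the agents gives $\dot X_1+\dot X_2=-2\alpha I$. Every solution is unbounded, so the solvability hypothesis cannot be dropped.
\end{example}

\section{Conclusions}\label{sec:con}
Where the dissipation \eqref{eq:d} vanishes, the system matrix has the triangular structure \eqref{eq:tri}. This excludes undamped oscillations in every principal block subsystem. It yields the least squares and exact solution theorems of \cite{deng} in full and, through the linear equation \eqref{eq:filter}, the corrected regularization theorem. The argument gives no bound on the exponent $\gamma$ in terms of $A$, $B$ and the graph.

\end{document}
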